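# On the Rigidity of Geodesic Laplace and Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods are often applied to data on a Riemannian manifold by substituting the geodesic distance into a standard kernel. On a round sphere this turns the Laplace kernel into a positive definite kernel. We prove that no other closed manifold of dimension at least two has this property, even for a single bandwidth. Round spheres are therefore the only such manifolds that have negative type, embed isometrically in $L^1$, or carry a Lévy Brownian field. Our method is to show that the Reproducing Kernel Hilbert Space (RKHS) of a geodesic kernel lies locally in that of its Euclidean counterpart, whose functions are too smooth to follow the creases of the distance along a cut locus. The rigidity holds for all $\gamma$-exponential kernels with $\gamma>1/2$, and this threshold is sharp. In dimension three and higher, every $\gamma>0$ forces a closed manifold to be a topological sphere. We also prove that Euclidean space is the only complete manifold on which the geodesic Gaussian kernel is positive definite for some bandwidth.

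## 1 Introduction

Rotations, subspaces, shapes and covariance matrices are naturally represented as points of a Riemannian manifold $M$. The simplest way to run a kernel method on such data is to use the geodesic distance $\rho$ in an exponential kernel,
$$k^\gamma(x,z)=e^{-c\rho(x,z)^\gamma},\qquad c>0,\quad 0<\gamma\le2 .$$
The resulting kernel need not be positive definite. The Gaussian kernel ($\gamma=2$) is positive definite for all $c$ only on Euclidean space [10, 18]. The Laplace kernel ($\gamma=1$) is more tolerant of curvature, since it is positive definite on round spheres and on real hyperbolic spaces.

On which manifolds, then, is the geodesic Laplace kernel positive definite? When this is required for every $c$, it is the classical question of which manifolds have negative type, or equivalently carry Lévy's Brownian motion [11, 16, 21, 27]. Closed examples of dimension at least two are known to be simply connected, but to our knowledge they have not been classified. In learning the bandwidth is tuned, so one also wants to know whether *some* value of $c$ works [9]. We answer both questions for closed manifolds and for complete surfaces.

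Our approach comes from Geifman et al. [12]. They showed that the Neural Tangent Kernel (NTK), despite its complicated formula, has the spectral decay of the Laplace kernel, and deduced that the functions in the two RKHSs are equally smooth. We make the same comparison for a kernel that is only *assumed* to be positive definite, and use it as an obstruction. If the geodesic Laplace kernel has an RKHS, then its functions lie locally in the RKHS of the Euclidean Laplace kernel. Among these functions is $e^{-c\rho(p,\cdot)}$, which has a crease wherever two shortest paths from $p$ meet. Tracking the creases as $p$ moves, we find that they must reduce to a single point. On a closed manifold this characterizes the round sphere.

The argument extends to other exponents and other radial profiles. Finally, combined with the analyticity of the Gaussian RKHS, it shows that no bandwidth makes the Gaussian kernel positive definite on a complete manifold other than Euclidean space.

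## 2 Related Works

Schoenberg [23] showed that $e^{-c\rho}$ is positive definite for all $c$ exactly when $\rho$ has negative type. After Lévy's construction of Brownian motion indexed by a sphere, this property was studied on homogeneous spaces [8, 11] and on surfaces [21]. For general manifolds the closest results to ours are those of Hjorth, Kokkendorff and Markvorsen [16] and Venet [27], who use closed geodesics to prove that closed manifolds of negative type are simply connected. We determine these manifolds up to isometry, and we need only one bandwidth.

For other exponents the corresponding question is the existence of fractional Brownian fields, surveyed in [17]. It has been studied on particular spaces, including spheres and hyperbolic spaces [13, 17], cylinders [28] and flat tori [30]. Our results assume no symmetry. They do not subsume the results for particular surfaces when $\gamma\le1/2$.

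For the Gaussian kernel with a fixed bandwidth, positive definiteness has been excluded on spaces containing an isometrically embedded circle [6] and on closed manifolds that are not simply connected [20]. Non-Euclidean symmetric spaces are treated in [7], with some low-dimensional cases checked numerically. Our theorem covers all complete manifolds. Its last step adapts an argument of Lempert and Szőke [19], who derive curvature bounds from holomorphic extensions of Jacobi fields.

The comparison of RKHSs in [12] was completed for deep networks by [3, 5], who read the spectral decay from the singularities of the kernel. It is also classical that a positive definite kernel which is smooth near the diagonal is smooth everywhere. Theorem 1 is a fractional version of that fact. On the geometric side, Lemma 4 is close to known results on the propagation of singularities of semiconcave functions [1], and we give it a direct proof.

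## 3 Geodesic vs. Euclidean Kernels

We examine a geodesic kernel in two places. Its behavior on the diagonal determines how smooth the functions in its RKHS must be. Its behavior at the cut locus determines how smooth some of them actually are. For a closed manifold and any fixed $c>0$ and $\gamma\in(1/2,2]$, the comparison gives
$$e^{-c\rho^\gamma}\text{ is positive definite}\iff M\text{ is a round sphere and }\gamma\le1 .$$
After fixing notation we describe the RKHS, then the cut locus, and then the consequences. The proofs appear in the appendices.

### 3.1 Preliminaries

Throughout, $M$ is a smooth, connected, complete Riemannian manifold without boundary, of dimension $n\ge2$. It is *closed* if it is compact. A kernel is *positive definite* if all its Gram matrices are positive semidefinite, and we then write $\mathcal H$ for its RKHS.

The distance has *negative type* if $\sum_{i,j}w_iw_j\rho(x_i,x_j)\le0$ whenever $\sum_iw_i=0$. This is equivalent to the existence of a *Lévy Brownian field*, a centered Gaussian field with $\mathbb E(X_x-X_z)^2=\rho(x,z)$. Subsets of $L^1$ have negative type. On a space of negative type, $k^\gamma$ is positive definite for all $c>0$ and $\gamma\le1$ [23].

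**Definition 1.** A continuous function $F:[0,\infty)\to\mathbb R$ is a *profile of order* $\gamma\in(0,2]$ if it is smooth with nowhere vanishing derivative on $(0,\infty)$, and
$$|F^{(j)}(r)|\le C_j\,r^{\gamma-j}\qquad(0<r\le1,\ j\ge1).$$
We then call $k(x,z)=F(\rho(x,z))$ a *geodesic kernel of order* $\gamma$.

Examples are $e^{-cr^\gamma}$ and the generalized Cauchy profiles $(1+cr^\gamma)^{-\beta}$ with $\beta>0$.

**Sobolev spaces.** We write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $\|f\|_s^2=\int\langle\xi\rangle^{2s}|\hat f(\xi)|^2d\xi$ for the norm of $H^s(\mathbb R^n)$. The Fourier transform of the Euclidean Laplace kernel is comparable to $\langle\xi\rangle^{-n-1}$, so its RKHS is $H^{(n+1)/2}(\mathbb R^n)$.

**Cut points.** For $p\in M$, let $\Sigma_p$ be the set of points joined to $p$ by at least two minimizing geodesics. It is a subset of the cut locus of $p$. We say that $M$ has *no cut points* if every geodesic minimizes between any two of its points. Equivalently, every $\exp_p$ is a diffeomorphism, or $M$ is simply connected and has no conjugate points.

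### 3.2 The RKHS of a geodesic kernel

A general manifold has no explicit eigenbasis, so we estimate the spectrum of the kernel in a chart.

**Theorem 1.** *Let $k$ be a positive definite geodesic kernel of order $\gamma$, and let $s=(n+\gamma)/2$. Every point of $M$ has a coordinate neighborhood $U$ such that, for each $\chi\in C_c^\infty(U)$,*
$$\|\chi f\|_s\le C_\chi\|f\|_{\mathcal H}\qquad\text{for all }f\in\mathcal H .$$

For $\gamma=1$ this places $\mathcal H$ locally inside the Euclidean Laplace RKHS. The proof uses the formula for $k$ only on $U\times U$, but the conclusion also applies to $k(p,\cdot)$ with $p$ far from $U$.

### 3.3 The RKHS vs. the cut locus

**Theorem 2.** *Suppose $M$ carries a positive definite geodesic kernel of order $\gamma$, and let $p\in M$. If $\gamma\le1$, then $\Sigma_p$ has Hausdorff dimension at most $2-2\gamma$. If $\gamma>1$, then $\Sigma_p$ is empty.*

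The proof considers $k(p',\cdot)-k(p,\cdot)$ with $\rho(p,p')=\varepsilon$. This function has squared RKHS norm $O(\varepsilon^\gamma)$. Near each point of $\Sigma_p$, for a suitable direction of $p'$, it has a step of height and width about $\varepsilon$. Each such step costs about $\varepsilon^{2-\gamma}$ in squared Sobolev norm, so there can be only $O(\varepsilon^{2\gamma-2})$ of them.

When $\gamma>1/2$, the set $\Sigma_p$ therefore has zero length. A topological argument shows that it is then empty or a single point, and this leads to our main result.

**Theorem 3.** *Suppose $M$ carries a positive definite geodesic kernel of order $\gamma>1/2$. Then one of the following holds:*

1. *$M$ is isometric to a round sphere, and $\gamma\le1$.*
2. *$M$ has no cut points, and in particular is diffeomorphic to $\mathbb R^n$.*

**Corollary 1.** *For a closed manifold the following are equivalent.*

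1. *$e^{-c\rho}$ is positive definite for some $c>0$.*
2. *$e^{-c\rho}$ is positive definite for every $c>0$.*
3. *$M$ has negative type, that is, it carries a Lévy Brownian field.*
4. *$(M,\rho)$ embeds isometrically in an $L^1$ space.*
5. *$M$ is isometric to a round sphere.*

For rougher kernels, Theorem 2 still determines the topology.

**Theorem 4.** *Let $n\ge3$, and suppose $M$ carries a positive definite geodesic kernel of any order $\gamma>0$. Then $\pi_j(M)=0$ for $1\le j\le n-2$. If $M$ is closed, it is homeomorphic to $\mathbb S^n$.*

A fractional Brownian field with Hurst index $H$ satisfies $\mathbb E(X_x-X_z)^2=\rho(x,z)^{2H}$, and its existence makes $k^{2H}$ positive definite. Among closed manifolds, such a field with $H>1/4$ can thus exist only on round spheres. For $n\ge3$, a field of any index can exist only on topological spheres.

### 3.4 The Gaussian kernel

Theorem 3 excludes the Gaussian kernel on every closed manifold. On the remaining manifolds every geodesic is an isometric copy of $\mathbb R$, along which the feature map extends to an entire function. We show that this forces nonnegative curvature, and hence flatness.

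**Theorem 5.** *The kernel $e^{-c\rho^2}$ is positive definite on $M$ for some $c>0$ if and only if $M$ is isometric to $\mathbb R^n$.*

## 4 Examples

### 4.1 Common data manifolds

Theorem 4 applies to tori of dimension at least three, to $SO(m)$ with $m\ge3$, and to the planar shape spaces $\mathbb{CP}^m$ with $m\ge2$. On these spaces no choice of Riemannian metric, exponent or bandwidth makes $k^\gamma$ positive definite.

The failure is visible in data. A negative eigenvalue of a Gram matrix survives small movements of the points and the addition of further points. For fixed $c$ and $\gamma$, the Gram matrix of an i.i.d. sample with full support is therefore almost surely indefinite from some sample size on.

### 4.2 Noncompact manifolds

In two important classes the classification is complete without compactness.

**Corollary 2.** *(a) If $n=2$, conditions 1–4 of Corollary 1 are equivalent, and they hold exactly when $M$ is a round sphere or has no cut points.*

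*(b) If $M$ has nonnegative Ricci curvature and carries a positive definite geodesic kernel of order $\gamma>1/2$, then it is a round sphere or Euclidean space.*

### 4.3 The projective plane

The bound in Theorem 2 is attained at $\gamma=1$ by the sphere. It is also attained at $\gamma=1/2$, which shows that the hypothesis $\gamma>1/2$ of Theorem 3 cannot be weakened.

**Theorem 6.** *On the real projective plane of curvature one, $e^{-c\sqrt\rho}$ is positive definite for all sufficiently large $c$.*

## 5 Conclusions

We compared the RKHS of a geodesic kernel with a Euclidean one and obtained a bound on the set where shortest paths meet. The bound identifies round spheres as the only closed manifolds with a positive definite geodesic Laplace kernel. It is also the first step in identifying Euclidean space as the only complete manifold with a positive definite geodesic Gaussian kernel.

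Two cases are not classified here. For $\gamma\le1/2$ we do not determine which surfaces, or which non-round metrics on spheres, admit a positive definite kernel. For $\gamma<2$ and $n\ge3$ we do not determine which manifolds without cut points do.

## A The RKHS in a Chart

**Proof of Theorem 1.** Identify $U$ with a Euclidean ball. Take it so small that, on a neighborhood of $\overline U\times\overline U$, the function $\rho^2$ is smooth, $\rho\le1$, and $\rho(x,y)$ is comparable to $|x-y|$.

The function $\rho^2(x,x-z)$ and its $z$-gradient vanish at $z=0$ for every $x$. Hence, for all multi-indices and $z\ne0$,
$$|\partial_x^\alpha\partial_z^\beta\rho^2(x,x-z)|\le C_{\alpha\beta}|z|^{2-|\beta|}.$$
The chain rule then gives $|\partial_x^\alpha\partial_z^\beta\rho(x,x-z)|\le C_{\alpha\beta}|z|^{1-|\beta|}$.

For $(\alpha,\beta)\ne0$, each term of $\partial_x^\alpha\partial_z^\beta F(\rho)$ is $F^{(j)}(\rho)$ times a product of $j\ge1$ derivatives of $\rho$. It is therefore $O(|z|^{\gamma-j}|z|^{j-|\beta|})$. Also $|F(r)-F(0)|\le Cr^\gamma$ for $r\le1$. So the compactly supported function
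$$\kappa(x,z)=\chi(x)\chi(x-z)\big(F(\rho(x,x-z))-F(0)\big)$$
satisfies
$$|\partial_x^\alpha\partial_z^\beta\kappa(x,z)|\le C_{\alpha\beta}|z|^{\gamma-|\beta|}.\tag{1}$$

We claim that its Fourier transform on $\mathbb R^{2n}$ obeys, for every $N$,
$$|\hat\kappa(\eta,\xi)|\le C_N\langle\eta\rangle^{-N}\langle\xi\rangle^{-n-\gamma}.\tag{2}$$
Let $|\xi|\ge1$. Use a smooth cutoff at scale $1/|\xi|$ to split $\partial_x^\alpha\kappa$ into parts supported in $|z|\le2/|\xi|$ and in $|z|\ge1/|\xi|$. Both parts satisfy (1), uniformly in $\xi$. The first has $L^1(dz)$ norm $O(|\xi|^{-n-\gamma})$. For the second, $m>n+\gamma$ integrations by parts in $z$ bound the transform by
$$C|\xi|^{-m}\int_{|z|\ge1/|\xi|}|z|^{\gamma-m}dz=C'|\xi|^{-n-\gamma}.$$
For $|\xi|<1$ the $L^1$ bound suffices. Since $\alpha$ is arbitrary, (2) follows.

Now let $\varphi\in C_c^\infty(\mathbb R^n)$ be real. By Fourier inversion,
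$$\iint\kappa(x,x-y)\varphi(x)\varphi(y)\,dx\,dy=(2\pi)^{-2n}\iint\hat\kappa(\eta,\xi)\,\hat\varphi(-\xi-\eta)\,\hat\varphi(\xi)\,d\xi\,d\eta .$$
Recall that $n+\gamma=2s$, and note that $\langle\xi\rangle^{-s}\le2^s\langle\eta\rangle^s\langle\xi+\eta\rangle^{-s}$. Using (2) with $N>s+n$ and the Cauchy–Schwarz inequality in $\xi$, we bound the right side by $C\|\varphi\|_{-s}^2$. The term $F(0)(\int\chi\varphi)^2$ satisfies the same bound. Therefore
$$\Big\|\int\chi(x)\varphi(x)k(x,\cdot)\,dx\Big\|_{\mathcal H}^2=\iint k(x,y)\,(\chi\varphi)(x)\,(\chi\varphi)(y)\,dx\,dy\le C\|\varphi\|_{-s}^2 .$$
The reproducing property gives $|\int\chi f\varphi|\le C\|f\|_{\mathcal H}\|\varphi\|_{-s}$ for $f\in\mathcal H$. The theorem follows from the duality of $H^s$ and $H^{-s}$. ∎

## B The Size of $\Sigma_p$

We need two supporting lemmas. Write $\Delta_bf(y)=f(y+b)-f(y)$, and keep $s=(n+\gamma)/2$.

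**Lemma 1.** *Let $b\in\mathbb R^n$, $f\in H^s(\mathbb R^n)$ and $\varepsilon>0$. If $y_1,\dots,y_N$ are $\varepsilon$-separated, then*
$$\sum_{i}|\Delta^n_{\varepsilon b}f(y_i)|^2\le C_b\,\varepsilon^\gamma\|f\|_s^2 .$$

*Proof.* Since $s>n/2$, the reproducing kernel of $H^s$ is a Matérn kernel, which is bounded and decays exponentially. Its Gram matrices on $1$-separated sets have uniformly bounded absolute row sums, and hence uniformly bounded operator norms. Thus $\sum_i|g(y_i/\varepsilon)|^2\le C\|g\|_s^2$ for all $g\in H^s$.

Take $g(y)=(\Delta^n_{\varepsilon b}f)(\varepsilon y)$. Then $|\hat g(\xi)|=|e^{ib\cdot\xi}-1|^n\varepsilon^{-n}|\hat f(\xi/\varepsilon)|$. As $s\le n$, we have $\langle\xi\rangle^{2s}|e^{ib\cdot\xi}-1|^{2n}\le C_b|\xi|^{2s}$. Hence $\|g\|_s^2\le C_b\varepsilon^{2s-n}\|f\|_s^2$. ∎

For $p\ne q$, let $\mathcal G$ be the set of pairs $(u,v)$ in which $u\in T_pM$ is the unit initial velocity of a minimizing geodesic from $p$ to $q$, and $v\in T_qM$ is the unit initial velocity of its reversal. This set is compact, and $v$ determines $u$. Define
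$$h_q(a,b)=\max_{(u,v)\in\mathcal G}\big(\langle u,a\rangle+\langle v,b\rangle\big).$$

**Lemma 2.** *(a) If $x(\varepsilon)$ and $y(\varepsilon)$ are smooth curves leaving $p$ and $q$ with velocities $a$ and $b$, then*
$$\rho(x(\varepsilon),y(\varepsilon))=\rho(p,q)-\varepsilon h_q(a,b)+o(\varepsilon)\qquad(\varepsilon\downarrow0).$$

*(b) The function $g_{q,a}(b)=h_q(a,b)-h_q(0,b)$ is continuous and bounded. If $q\in\Sigma_p$, every basis of $T_pM$ contains a vector $a$ for which $g_{q,a}$ is not constant.*

*Proof.* Part (a) is the first variation formula, whose proof we recall. Choose $\delta<\rho(p,q)/2$ smaller than the injectivity radii at $p$ and $q$. For $(x,y)$ near $(p,q)$,
$$\rho(x,y)=\min_{|u|=|v|=1}\big[\rho(x,\exp_p\delta u)+\rho(\exp_p\delta u,\exp_q\delta v)+\rho(\exp_q\delta v,y)\big].$$
Along the curves the bracket equals $B(u,v)-\varepsilon(\langle u,a\rangle+\langle v,b\rangle)+O(\varepsilon^2)$, uniformly in $(u,v)$. Here $B$ is continuous and attains its minimum $\rho(p,q)$ exactly on $\mathcal G$. Testing with $\mathcal G$ gives the upper bound in (a). The lower bound holds because the minimizers accumulate on $\mathcal G$ as $\varepsilon\to0$.

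For (b), continuity is clear and $|g_{q,a}|\le|a|$. For $(u,v)\in\mathcal G$ and $t>0$ we have $h_q(0,tv)=t$, so
$$g_{q,a}(tv)=\max_{(u',v')\in\mathcal G}\big[\langle u',a\rangle-t(1-\langle v',v\rangle)\big]\longrightarrow\langle u,a\rangle\qquad(t\to\infty).$$
The limit holds because $\mathcal G$ is compact and $v'=v$ implies $u'=u$. If $q\in\Sigma_p$, two distinct vectors $u$ occur in $\mathcal G$, and some basis vector has different inner products with them. ∎

**Proof of Theorem 2.** Cover $M$ by countably many open sets $V$, each relatively compact in a chart $U$ from Theorem 1. It suffices to treat one of them. Choose $\chi\in C_c^\infty(U)$ equal to one on $V$, and use the chart to identify the tangent spaces over $V$ with $\mathbb R^n$. Fix an orthonormal basis of $T_pM$.

For a basis vector $a$ and $0<\varepsilon\le1$, set
$$f_{a,\varepsilon}=k(\exp_p\varepsilon a,\cdot)-k(p,\cdot).$$
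Its squared RKHS norm is $2F(0)-2F(\rho(p,\exp_p\varepsilon a))\le C\varepsilon^\gamma$. By Theorem 1,
$$\|\chi f_{a,\varepsilon}\|_s^2\le C\varepsilon^\gamma.\tag{3}$$

Let $q\in\Sigma_p\cap V$, and note that $q\ne p$. Lemma 2(a) gives, for each fixed $w\in\mathbb R^n$,
$$f_{a,\varepsilon}(q+\varepsilon w)=-\varepsilon F'(\rho(p,q))\,g_{q,a}(w)+o(\varepsilon).\tag{4}$$
By Lemma 2(b), there are a basis vector $a$ and $b\in\mathbb Q^n$ with $g_{q,a}(b)\ne g_{q,a}(0)$. The sequence $(g_{q,a}(jb))_{j\ge0}$ is bounded and not constant, so it is not a polynomial in $j$. Hence $\Delta_b^ng_{q,a}(jb)\ne0$ for some integer $j\ge0$. Since $F'(\rho(p,q))\ne0$, (4) provides an integer $m\ge1$ such that
$$\big|\Delta^n_{\varepsilon b}(\chi f_{a,\varepsilon})(q+\varepsilon jb)\big|\ge\varepsilon/m\qquad\text{for all }0<\varepsilon<1/m.\tag{5}$$

Let $E=E(a,b,j,m)$ be the set of $q\in\Sigma_p\cap V$ that satisfy (5). These countably many sets cover $\Sigma_p\cap V$.

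Suppose $q_1,\dots,q_N\in E$ are $\varepsilon$-separated, with $\varepsilon<1/m$. The points $q_i+\varepsilon jb$ are then also $\varepsilon$-separated. Lemma 1, (3) and (5) yield $N\varepsilon^2/m^2\le C\varepsilon^{2\gamma}$, that is,
$$N\le C_E\,\varepsilon^{2\gamma-2}.$$
If $\gamma>1$, letting $\varepsilon\to0$ shows that $E$ is empty. If $\gamma\le1$, a maximal $\varepsilon$-separated set gives a cover of $E$ by $O(\varepsilon^{2\gamma-2})$ balls of radius $\varepsilon$. So $E$ has Hausdorff dimension at most $2-2\gamma$, and this bound passes to countable unions. ∎

## C From the Cut Locus to the Manifold

For $y\notin\Sigma_p$, let $\log_py$ be the unique vector of length $\rho(p,y)$ whose exponential is $y$.

**Lemma 3.** *The map $\log_p$ is continuous on $M\setminus\Sigma_p$, and this set is contractible. If $\Sigma_p$ is empty, every geodesic from $p$ minimizes for all time.*

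*Proof.* Suppose $y_i\to y$ in $M\setminus\Sigma_p$. Every limit point of the bounded sequence $\log_py_i$ has length $\rho(p,y)$ and exponential $y$, so it equals $\log_py$. This proves continuity. Interior points of minimizing geodesics from $p$ do not belong to $\Sigma_p$, so $(t,y)\mapsto\exp_p(t\log_py)$, $0\le t\le1$, contracts $M\setminus\Sigma_p$ to $p$.

If $\Sigma_p$ is empty, then $\log_p:M\to T_pM$ is continuous, injective and proper. Its image is closed, and it is open by invariance of domain. Hence it is all of $T_pM$. ∎

**Lemma 4.** *Suppose $\Sigma_p$ has zero one-dimensional Hausdorff measure and contains a point $q$. Let $\ell=\rho(p,q)$. Then $\exp_p(\ell u)=q$ for every unit vector $u\in T_pM$. Consequently $M$ is compact, and $\rho(p,y)+\rho(y,q)=\ell$ for every $y\in M$.*

*Proof.* The Lipschitz function $\rho(q,\cdot)$ maps $\Sigma_p$ to a null set. So there are arbitrarily small $r>0$ for which the geodesic sphere $S$ of radius $r$ about $q$ misses $\Sigma_p$. Take such an $r$, smaller than $\ell/2$ and than the injectivity radius at $q$. We claim that the continuous map $y\mapsto\log_py/|\log_py|$ takes $S$ onto the unit sphere of $T_pM$.

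Suppose it does not. Slide each $y\in S$ toward $p$ along its minimizing geodesic until it reaches a fixed small geodesic sphere about $p$. This homotopy avoids $p$ and $\Sigma_p$, so it takes place in $M'=M\setminus\{p,q\}$. It ends in a sphere with a point removed, which is contractible. Thus the inclusion of $S$ in $M'$ is null-homotopic.

On the other hand, the interior of a minimizing segment from $p$ to $q$ is a properly embedded curve in $M'$. It meets $S$ transversally in exactly one point. The mod 2 intersection number with this curve is a homotopy invariant and vanishes for constant maps of $S$ [15, Ch. 2, §4]. This contradiction proves the claim.

Given a unit vector $u$, we now have points $y_r\to q$ with $y_r=\exp_p(\rho(p,y_r)u)$. In the limit, $\exp_p(\ell u)=q$. All geodesics from $p$ therefore minimize up to time $\ell$. None minimizes beyond that time, since $q\in\Sigma_p$. So every point lies on a minimizing segment from $p$ to $q$, which gives the remaining assertions. ∎

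### C.1 Proof of main theorem

We use the following theorem of Green for $n=2$, and of Berger, Kazdan, Weinstein and Yang in higher dimensions [2, 14, 29].

**Wiedersehen theorem.** *Let $M$ be closed. Suppose there is $\ell>0$ such that, for every $p$, all unit-speed geodesics from $p$ minimize on $[0,\ell]$ and meet in one point at time $\ell$. Then $M$ is isometric to the round sphere of radius $\ell/\pi$.*

**Proof of Theorem 3.** If every $\Sigma_p$ is empty, then $M$ has no cut points by Lemma 3.

Otherwise Theorem 2 gives $\gamma\le1$. Since $2-2\gamma<1$, it also shows that every $\Sigma_p$ has zero one-dimensional measure. By Lemma 4, $M$ is compact. A closed manifold is not contractible, so by Lemma 3 no $\Sigma_p$ is empty.

Lemma 4 now gives, for each $p$, a point $p^*$ at which all geodesics from $p$ meet at time $\ell(p)=\rho(p,p^*)$. Its last assertion shows that, for any $p$ and $y$,
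$$2\ell(p)=\rho(p,y)+\rho(y,p^*)+\rho(p,y^*)+\rho(y^*,p^*)=2\ell(y).$$
Thus $\ell$ is constant, and the Wiedersehen theorem applies. ∎

**Proof of Corollary 1.** On a round sphere, $\rho(x,z)$ is a constant multiple of the volume of the symmetric difference of the hemispheres centered at $x$ and $z$. Hence 5 implies 4. The implications $4\Rightarrow3\Rightarrow2$ were recalled in Section 3.1, and $2\Rightarrow1$ is trivial. Theorem 3 with $\gamma=1$ gives $1\Rightarrow5$. ∎

**Proof of Corollary 2.** (a) In view of Theorem 3 and the preceding proof, it remains to embed a surface without cut points in $L^1$. We recall the classical Crofton construction (cf. [21]).

The space of oriented complete geodesics carries a measure with the following property [22]: the geodesics crossing a given segment at arclength $t$ and angle $\theta\in[0,2\pi)$ have density $|\sin\theta|\,dt\,d\theta$. On our surface each complete geodesic is a properly embedded line in a plane, so it has two sides. Two distinct complete geodesics meet at most once, and do so transversally.

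Up to a null set, the geodesics separating $x$ from $z$ are therefore those that cross the segment between them. Their measure is $4\rho(x,z)$. Let $I_x$ be the indicator of the set of geodesics having $x$ on their left, and fix $o\in M$. Then $x\mapsto(I_x-I_o)/4$ is an isometric embedding in $L^1$.

(b) Suppose $M$ is not a round sphere. By Theorem 3 every complete geodesic is a line, meaning that it minimizes between any two of its points. The splitting theorem [4] states that a complete manifold of nonnegative Ricci curvature containing a line is a Riemannian product with that line as a factor. So every tangent vector lies in the kernel of the curvature tensor. Thus $M$ is flat, and being simply connected it is Euclidean. ∎

### C.2 Kernels of arbitrary order

**Proof of Theorem 4.** Fix $p$. By Theorem 2, $\dim\Sigma_p<2$, where $\dim$ denotes Hausdorff dimension. Let $\sigma:\mathbb S^j\to M$ be smooth, with $1\le j\le n-2$.

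Embed $M$ in some $\mathbb R^N$, and let $\Pi$ be the retraction of a tubular neighborhood onto $M$. For a small open ball $B\subset\mathbb R^N$ about the origin, the map
$$G:\mathbb S^j\times B\to M,\qquad G(\theta,w)=\Pi(\sigma(\theta)+w),$$
is a submersion. In local coordinates $G^{-1}(\Sigma_p)$ lies in the product of a piece of $\Sigma_p$ with $\mathbb R^{j+N-n}$. Hence
$$\dim G^{-1}(\Sigma_p)<2+j+N-n\le N.$$
The projection of $G^{-1}(\Sigma_p)$ to $B$ therefore omits some $w$. The map $G(\cdot,w)$ is homotopic to $\sigma$ and takes values in $M\setminus\Sigma_p$, which is contractible by Lemma 3. Thus $\pi_j(M)=0$.

In particular $M$ is simply connected, and so orientable. If it is closed, Poincaré duality gives $H_{n-1}(M)\cong H^1(M)=0$. By the Hurewicz and Whitehead theorems, $M$ is homotopy equivalent to $\mathbb S^n$. A closed smooth manifold with this property is homeomorphic to $\mathbb S^n$, by the theorems of Smale ($n\ge5$), Freedman ($n=4$) and Perelman ($n=3$). ∎

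## D The Gaussian Kernel

**Proof of Theorem 5.** The Gaussian kernel is positive definite on $\mathbb R^n$. Conversely, let $k=e^{-c\rho^2}$ be positive definite on $M$. By Theorem 3 with $\gamma=2$, the manifold has no cut points. By Corollary 2(b), it suffices to prove that its sectional curvature is nonnegative.

Since $M$ has no cut points, $k$ is smooth on $M\times M$. The feature map $\Phi(x)=k(x,\cdot)$ is then smooth into $\mathcal H$, and inner products of its derivatives are the corresponding derivatives of $k$ [25, §4.3]. Fix $p\in M$ and an orthonormal basis $v,e_1,\dots,e_{n-1}$ of $T_pM$.

*Step 1: entire extension.* Put $\Psi(w)=e^{c|w|^2}\Phi(\exp_pw)$. Let $P_j$ be the homogeneous term of degree $j$ in its Taylor expansion at $0$. For every unit vector $u$ and real $\tau,t$,
$$\langle\Psi(\tau u),\Psi(tu)\rangle=e^{2c\tau t}.$$
Differentiation gives
$$\langle P_i(u),P_j(u)\rangle=\delta_{ij}\frac{(2c)^j}{j!},\qquad\langle P_j(u),\Psi(tu)\rangle=\frac{(2ct)^j}{j!}.$$
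So $\|\Psi(tu)-\sum_{j\le m}t^jP_j(u)\|^2$ is the tail of the series for $e^{2ct^2}$, and $\Psi(tu)=\sum_jt^jP_j(u)$.

On the circle $u_\theta=v\cos\theta+e_i\sin\theta$, the function $P_j(u_\theta)$ is a trigonometric polynomial of degree at most $j$. Bernstein's inequality, applied to its inner products with unit vectors of $\mathcal H$, gives $\|\partial_\theta P_j(u_\theta)\|\le j\sqrt{(2c)^j/j!}$. We may therefore differentiate term by term, and
$$W_i(t):=\partial_\theta\Phi(\exp_ptu_\theta)\big|_{\theta=0}=e^{-ct^2}\sum_jt^j\,\partial_\theta P_j(u_\theta)\big|_{\theta=0}$$
extends to an entire function with values in the complexification of $\mathcal H$.

Extend the inner product bilinearly and set $G(\tau,t)_{ij}=\langle W_i(\tau),W_j(t)\rangle$. The matrix $G$ is entire on $\mathbb C^2$. Since $W_i(\bar t)=\overline{W_i(t)}$, the matrix $G(\bar t,t)$ is Hermitian and positive semidefinite.

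*Step 2: Jacobi fields.* Along $\zeta(t)=\exp_ptv$, use the parallel normal frame determined by the $e_i$. Let $R(t)$ be the matrix of the curvature operator in this frame. Let $J_\tau$ solve
$$J_\tau''+RJ_\tau=0,\qquad J_\tau(\tau)=0,\qquad J_\tau'(\tau)=I,$$
and put $Y=J_0$. There are no conjugate points, so $J_\tau(t)$ is invertible for $t\ne\tau$. Note that $W_i(t)=d\Phi(Y(t)e_i)$.

For $t>0$, define the real symmetric matrix $A(t)=\int_1^t(Y^TY)^{-1}$. Since $Y^TY'$ is symmetric, reduction of order gives
$$J_\tau(t)=Y(t)\big(A(t)-A(\tau)\big)Y(\tau)^T\qquad(\tau,t>0).\tag{6}$$
Indeed, both sides solve the Jacobi equation and have the same initial data at $t=\tau$.

Let $a$ and $b$ be normal vectors at $x=\zeta(\tau)$ and $y=\zeta(t)$, with $t\ne\tau$. The first derivatives of $\rho^2$ in these directions vanish. Differentiating $\nabla_x\rho^2=-2\exp_x^{-1}y$ in $y$ gives $\partial_a\partial_b\rho^2=-2(t-\tau)\,a^TJ_\tau(t)^{-1}b$. Thus
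$$\langle d\Phi(a),d\Phi(b)\rangle=2c(t-\tau)e^{-c(t-\tau)^2}a^TJ_\tau(t)^{-1}b.$$
Taking $a=Y(\tau)e_i$ and $b=Y(t)e_j$, and using (6), we obtain
$$\big(A(t)-A(\tau)\big)\,G(\tau,t)=2c(t-\tau)e^{-c(t-\tau)^2}I\qquad(\tau,t>0).\tag{7}$$

*Step 3: the sign of the curvature.* Setting $\tau=1$ in (7) shows that $\det G(1,\cdot)\not\equiv0$ and that $A$ extends meromorphically to $\mathbb C$. The extension is symmetric, obeys $A(\bar t)=\overline{A(t)}$, and satisfies (7) away from its poles. Taking $\tau=\bar t$ with $\operatorname{Im}t=y>0$, we get
$$\operatorname{Im}A(t)\;G(\bar t,t)=2cy\,e^{4cy^2}I .$$
So $G(\bar t,t)$ is invertible and $\operatorname{Im}A(t)$ is positive definite.

The entry $\phi=A_{11}$ thus has positive imaginary part on the upper half-plane, apart from a discrete set. It has no pole there, since the imaginary part takes both signs near a pole. The Herglotz representation of the positive harmonic function $\operatorname{Im}\phi$ gives
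$$y\operatorname{Im}\phi(iy)=\beta y^2+\int_{\mathbb R}\frac{y^2}{x^2+y^2}\,d\mu(x),$$
with $\beta\ge0$ and $\mu$ a positive measure. The left side is therefore nondecreasing in $y>0$.

Let $K=R(0)_{11}$ be the sectional curvature of the plane spanned by $v$ and $e_1$. From $Y(t)=tI-t^3R(0)/6+O(t^4)$ we get $\phi'(t)=t^{-2}+K/3+O(t)$ as $t\downarrow0$. The Laurent series of $\phi$ at $0$ has real coefficients and hence begins $-1/t+\phi_0+Kt/3$. Consequently
$$y\operatorname{Im}\phi(iy)=1+\tfrac13Ky^2+O(y^4).$$
Monotonicity forces $K\ge0$. The point and the plane were arbitrary, so the proof is complete. ∎

## E The Projective Plane

Let $L_l$ be the Legendre polynomial of degree $l$, and put $p_l(\theta)=L_l(\cos\theta)$. We first compute the even eigenvalues of the geodesic Laplace kernel on $\mathbb S^2$. The formula is classical, and we include a short proof.

**Lemma 5.** *For $l=2m$ and $t>0$,*
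$$a_l(t):=\int_0^\pi e^{-t\theta}p_l(\theta)\sin\theta\,d\theta=(1+e^{-\pi t})\,\frac{\prod_{j=0}^{m-1}(t^2+4j^2)}{\prod_{j=0}^{m}(t^2+(2j+1)^2)} .$$
*In particular $a_l(t)>0$, and $a_l(t)\ge1/(4t^2)$ when $t\ge l+1$.*

*Proof.* The function $p_l(\theta)\sin\theta$ is a combination of $\sin((2j+1)\theta)$ for $0\le j\le m$. Integrating each term gives the stated expression, with some polynomial $Q(t^2)$ as numerator, where $\deg Q\le m$. This identity extends to complex $t$. Since $t^2a_l(t)\to1$ as $t\to+\infty$, the polynomial $Q$ is monic of degree $m$.

For $0\le j<m$, the integral vanishes at $t=2ij$. Indeed, $\cos2j\theta$ is a polynomial in $\cos\theta$ of degree less than $l$, and $\sin2j\theta$ is odd about $\pi/2$. This determines all the roots of $Q$.

For $t\ge l+1$ the formula gives
$$a_l(t)\ge\frac1{2t^2}\prod_{j<m}\Big(1+\frac{4j+1}{t^2}\Big)^{-1}\ge\frac{e^{-2m^2/t^2}}{2t^2}\ge\frac1{4t^2}.\qquad∎$$

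**Proof of Theorem 6.** Let $F(\theta)=e^{-c\sqrt\theta}$ with $c\ge1$. Lifted to $\mathbb S^2$, the kernel is the following function of the angle $\theta$:
$$F(\min(\theta,\pi-\theta))=F(\theta)+F(\pi-\theta)-F(\max(\theta,\pi-\theta)).$$
A continuous zonal kernel on $\mathbb S^2$ is positive definite exactly when its Legendre coefficients are nonnegative [24]. The odd coefficients vanish by symmetry. For even $l$ the coefficient is a positive multiple of $I_l-E_l$, where
$$I_l=\int_0^\pi F\,p_l\sin\theta\,d\theta,\qquad E_l=\int_0^{\pi/2}u\,p_l\sin\theta\,d\theta,\qquad u(\theta)=F(\pi-\theta).$$

To bound $I_l$ from below, write
$$F(\theta)=\frac c{2\sqrt\pi}\int_0^\infty t^{-3/2}e^{-c^2/(4t)}e^{-t\theta}\,dt.$$
Keeping only $t\ge c^2(l+1)$ and applying Lemma 5, we get
$$I_l\ge C_1c^{-4}(l+1)^{-5/2}$$
with an absolute constant $C_1>0$.

To bound $E_l$, note that $\|u\|_{C^2[0,\pi/2]}\le Cc^2e^{-c}$. For even $l\ge2$ we have $(p_l'\sin\theta)'=-l(l+1)p_l\sin\theta$ and $p_l'(\pi/2)=0$. Two integrations by parts give
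$$l(l+1)E_l=u'(\pi/2)\,p_l(\pi/2)-\int_0^{\pi/2}(u'\sin\theta)'\,p_l\,d\theta .$$
By the inequality $|p_l(\theta)|\le(l\sin\theta)^{-1/2}$ [26, Thm. 7.3.3],
$$|E_l|\le C_2c^2e^{-c}(l+1)^{-5/2}$$
with an absolute constant $C_2$. For $l=0$ this bound is immediate.

Once $c$ is so large that $C_2c^6e^{-c}<C_1$, we have $I_l>|E_l|$ for every even $l$, and the kernel is positive definite. ∎
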